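# Swap the Universe First: On the Privacy of Thresholding in Two Inequalities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adding noise and suppressing small results is the standard way to publish counts whose labels depend on the data. Wu, Wu, Zeng, and Naughton analyze this mechanism for integral queries of arbitrary sensitivity. We prove their main theorem in two inequalities: first exchange the sets of labels, then exchange the values. The proof has no case distinction, conditioning, or composition theorem. It also removes their slack parameter and their assumptions on the database size. Read literally, their statement admits noise parameters for which it is false. We correct it, and use the same two inequalities to determine exactly which of its parameter settings are valid.

## 1. INTRODUCTION

Thresholding lets a curator publish noisy counts without fixing a list of labels in advance. Differential privacy is harder to verify in this setting, because neighboring databases can disagree in two ways:

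- *Values.* A count may change. Noise hides this at a multiplicative cost $e^\varepsilon$.
- *Universe.* A label may appear or disappear. The threshold hides this at an additive cost $\delta$.

Each cost takes a line to bound, and the work in existing proofs goes into combining them. Wu, Wu, Zeng, and Naughton [14, Theorem 5] use three lemmas and reserve part of the privacy budget for an error term. The shortest proof we know [3, 13] treats each affected label by cases and then composes the guarantees. Another [12] conditions on the suppression of the new labels and factors the output distribution.

**Our Approach.** Let $\mathcal A(K,x)$ denote the mechanism run on labels $K$ with values $x$, where a missing value is read as zero. For neighboring answers $(K,x)$ and $(K',x')$, our proof is

$$\Pr[\mathcal A(K,x)\in S]\;\le\;\Pr[\mathcal A(K',x)\in S]+\delta\;\le\;e^\varepsilon\Pr[\mathcal A(K',x')\in S]+\delta .$$

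The first step is a union bound and the second is the triangle inequality. Since the universe is always exchanged first, $\delta$ is never multiplied by $e^\varepsilon$, and nothing remains to be combined.

The mechanism, its privacy, and the use of a hybrid are all known. Our contribution is the choice of hybrid, which makes one chain valid whether labels appear, disappear, or both.

Section 2 proves the two facts about noise that we need. Section 3 states the main theorem, and Section 4 sharpens it. Section 5 compares the argument with earlier ones. The complete main proof is in Appendix A.1.

## 2. PRELIMINARIES

A database is a finitely supported histogram over the tuple types $\mathbb N$. We write $D\sim D'$ if $\|D-D'\|_1\le1$. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if

$$\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$$

for every ordered pair $D\sim D'$ and every set $S$ of outputs. Throughout, $\varepsilon>0$ and $0<\delta<1$.

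For $\omega>0$, a two-sided geometric variable $G$ satisfies

$$\Pr[G=k]=c\,e^{-\omega|k|}\quad(k\in\mathbb Z),\qquad c=\frac{1-e^{-\omega}}{1+e^{-\omega}}.$$

Let $Z=(Z_i)_{i\in\mathbb N}$ consist of independent copies of $G$. The first fact is the usual guarantee over a fixed universe [4, 5].

**FACT 1.** *Let $x,x'$ be integer vectors with $\|x-x'\|_1\le\Delta$, and let $f$ depend only on a finite set $J$ of coordinates. Then for every $S$,*

$$\Pr[f(x+Z)\in S]\le e^{\omega\Delta}\Pr[f(x'+Z)\in S].$$

To see this, note that $x+Z$ agrees on $J$ with a given $w\in\mathbb Z^J$ with probability $c^{|J|}\exp(-\omega\sum_{i\in J}|w_i-x_i|)$. Replacing $x$ by $x'$ changes the sum by at most $\Delta$. Now add over all $w$ with $f(w)\in S$.

**FACT 2.** *For every real $t$, $\Pr[G\ge t]\le e^{-\omega t}$.*

This is trivial for $t<0$. For $t\ge0$, summing the geometric series gives

$$\Pr[G\ge t]=\frac{e^{-\omega\lceil t\rceil}}{1+e^{-\omega}}. \tag{1}$$

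## 3. DYNAMIC UNIVERSE

### 3.1 Modeling and a Negative Result

We work in the model of [14]. An *integral query* returns a finite set $K\subset\mathbb N$ of dimensions and an integer $x_i$ for each $i\in K$. We write $q(D)=(K,x)$ and put $x_i=0$ outside $K$. The query has *sensitivity* $\Delta$, a positive integer, if neighboring answers $(K,x)$ and $(K',x')$ always satisfy $\|x-x'\|_1\le\Delta$.

A dimension present in only one of two neighboring answers is understood to have a nonzero value there. Each such dimension contributes at least $1$ to $\|x-x'\|_1$, and one of its two values is $0$. Hence

$$|K\triangle K'|\le\Delta,\qquad\text{and}\qquad x_i\le\Delta\ \text{ for all } i\in K\triangle K'. \tag{2}$$

This convention is implicit in the bound $d'-d\le\Delta$ of [14, Section 4.2], and Theorem 1 uses it only through that bound. Unlike [14], we do not assume that one of $K,K'$ contains the other.

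**DEFINITION 1 (THRESHOLDING MECHANISM [14]).** *For a threshold $T$ and a finite set $K$, let*

$$\mathcal T_K(w)=\{(i,w_i): i\in K,\ w_i\ge T\}.$$

*When $q(D)=(K,x)$, the mechanism publishes $\mathcal A(D)=\mathcal T_K(x+Z)$.*

In the notation of [14], every dimension missing from this list has the value $\perp$.

Theorem 5 of [14] takes $\gamma>0$, a database size $n\ge(1+\gamma)/(\gamma\varepsilon)$, and $\delta=o(1/n)$. It asserts $(\varepsilon,\delta)$-differential privacy when

$$\omega\le\frac{\varepsilon}{(1+\gamma)\Delta},\qquad T\ge\Delta\Big(1+\frac{(1+\gamma)\ln(\Delta/\delta)}{\varepsilon}\Big). \tag{3}$$

These conditions let the noise grow while the threshold stays fixed, so they need a correction.

**FACT 3.** *For $\delta<1/2$, the conditions (3) do not imply $(\varepsilon,\delta)$-differential privacy, whatever the database size.*

Take the histogram query, so that $\Delta=1$, and fix $T$ as in (3). Add one tuple of a new type to any database. Before the addition, that type is never published. Afterwards it is published with probability $\Pr[G\ge T-1]$, which by (1) tends to $1/2$ as $\omega\to0$.

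The intended statement is clear from [14, Appendix A.8]. That proof requires $T\ge\Delta+\ln(\Delta/\delta)/\omega$, and reaches (3) by substituting $\omega=\varepsilon/((1+\gamma)\Delta)$. We prove this statement for all $\omega\le\varepsilon/\Delta$. Section 4 settles every remaining setting admitted by (3).

### 3.2 Thresholding Mechanism

We first describe the idea. To compare $\mathcal T_K(x+Z)$ with $\mathcal T_{K'}(x'+Z)$, we pass through $\mathcal T_{K'}(x+Z)$, which reads the values of $D$ on the dimensions of $D'$. The pair $(K',x)$ need not be the answer of any database.

(i) Passing from $K$ to $K'$ leaves the output unchanged unless a dimension of $K\triangle K'$ reaches the threshold. By (2), these dimensions are few and their values are small.

(ii) Passing from $x$ to $x'$ then takes place over the fixed universe $K'$, where Fact 1 applies.

**THEOREM 1.** *Let $q$ be an integral query of sensitivity $\Delta$. If*

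$$0<\omega\le\varepsilon/\Delta\qquad\text{and}\qquad T\ge\Delta+\ln(\Delta/\delta)/\omega,$$

*then the thresholding mechanism is $(\varepsilon,\delta)$-differentially private.*

At $\omega=\varepsilon/((1+\gamma)\Delta)$, the bound on $T$ is exactly the one in (3). This gives the main theorem of [14] for every $\gamma>0$, with no assumption involving $n$. The value $\gamma=0$ is now allowed as well.

**On Non-Integral Queries.** Suppose that $q$ is real-valued and that $|K\triangle K'|\le m$ for all neighbors. Use Laplace noise of scale $1/\omega$. Fact 1 holds with densities in place of probabilities, and Fact 2 holds because the tail is $e^{-\omega t}/2$ for $t\ge0$. The same proof then gives $(\omega\Delta,\ me^{-\omega(T-\Delta)})$-differential privacy.

## 4. EXTENSIONS

The two-step chain loses nothing in the worst case. Replacing its union bound by an exact calculation gives the optimal $\delta$. This refinement is not needed for Theorem 1. Let

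$$p_a=\Pr[a+G\ge T],\qquad \delta^*=\max\big\{1-(1-p_1)^\Delta,\ p_\Delta\big\}.$$

**THEOREM 2.** *Let $0<\omega\le\varepsilon/\Delta$ and let $T$ be any real number. The thresholding mechanism is $(\varepsilon,\delta)$-differentially private for all integral queries of sensitivity $\Delta$ if and only if $\delta\ge\delta^*$.*

Thus the worst an individual can do is to create either $\Delta$ dimensions of value $1$ or one dimension of value $\Delta$. Every setting in (3) has $\omega\le\varepsilon/\Delta$. Theorem 2 therefore proves the printed statement of [14] for every choice of parameters at which it is true.

## 5. RELATED WORK

Thresholding noisy counts goes back to the work on search logs by Korolova et al. [10] and Götz et al. [7]. The three proofs below all need versions of Fact 1, Fact 2, and the bounds (2). We compare what they need beyond these.

The closest argument is that of Wu et al. [14], from which we take the idea of a hybrid. They assume nested universes and place the hybrid on the smaller one. From the larger universe to the smaller, their Lemmas 5 and 3 form our chain. In the other direction they keep the same hybrid, so the steps occur in reverse order and an additive error would be multiplied by $e^\varepsilon$. They use a separate multiplicative estimate instead, their Lemma 4, and absorbing it is the reason for $\gamma$ and $n$. Placing the hybrid on the target universe, padded with zeros, removes that whole part of the proof.

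The shortest earlier proof we know is that of Bun, Nissim, and Stemmer [3, Proposition 2.20], also presented by Vadhan [13]. It concerns histograms in which one record is replaced. Each affected bin is treated according to whether it is active in both databases, in one, or in neither, and the guarantees for the bins are composed. One can extend it to sensitivity $\Delta$ by giving the budget $(\omega|x_i-x_i'|,0)$ to each shared dimension and $(0,\delta/\Delta)$ to each unshared one. When only one bin changes, that argument is about as short as ours. For the general theorem it needs the case analysis, the allocation of budgets, and the composition theorem for approximate privacy. Ours needs none of these.

Rogers [12, Lemma 3.1 and Theorem 7] conditions on the suppression of all unshared labels. He factors out that event using independence and compares the remainder with an auxiliary mechanism on the shared labels. This yields approximate concentrated privacy, which we do not address. For $(\varepsilon,\delta)$-privacy, our proof shows that both the conditioning and the factorization can be dropped.

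Our two steps are instances of known principles. Step (i) is up-to-bad reasoning. Barthe et al. [2] observe that a bad event costs $\delta$ in the first run but $e^\varepsilon\delta$ in the second, which is the asymmetry we exploit. Step (ii) is a shift of the noise, also called randomness alignment [15]. Kaplan et al. [8] use such a shift on the single affected bin of a continually released histogram. Aumüller, Lebeda, and Pagh [1] use intermediate vectors to analyze thresholding for real-valued inputs.

Adding a thresholding error to the privacy parameters of the noise is known as "add the deltas" [6, 9]. Karrer et al. [9] give an exact analysis for Gaussian noise, which contains the analogue of our term $1-(1-p_1)^\Delta$. Lebeda and Retschmeier [11] treat correlated Gaussian noise. We have not compared our argument line by line with [1, 6, 8, 11], and an observation this short may also be folklore.

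## 6. CONCLUSION

If the universe is exchanged before the values, the privacy of thresholding follows from one union bound and one triangle inequality. This order handles all neighboring pairs at once, spends no extra $\varepsilon$ on suppression, and leads to the optimal $\delta$.

## APPENDIX

## A. PROOFS

### A.1 Proof of Theorem 1

PROOF. Let $D\sim D'$ have answers $(K,x)$ and $(K',x')$. The lists $\mathcal T_K(x+Z)$ and $\mathcal T_{K'}(x+Z)$ are equal unless $x_i+Z_i\ge T$ for some $i\in K\triangle K'$. By (2), Fact 2, and a union bound, this event has probability

$$\beta\le\Delta e^{-\omega(T-\Delta)}\le\delta .$$

Hence for every $S$, applying Fact 1 with $f=\mathcal T_{K'}$ in the second step,

$$\Pr[\mathcal T_K(x+Z)\in S]\;\le\;\Pr[\mathcal T_{K'}(x+Z)\in S]+\beta\;\le\;e^{\varepsilon}\Pr[\mathcal T_{K'}(x'+Z)\in S]+\beta. \tag{4}$$

The first and last probabilities are $\Pr[\mathcal A(D)\in S]$ and $\Pr[\mathcal A(D')\in S]$. □

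### A.2 Proof of Theorem 2

PROOF. *Necessity.* Let $a_1,\dots,a_m$ be positive integers with sum $\Delta$, and let $D_0$ be the count of tuple type $0$ in $D$. Let $q(D)$ have the $m$ values $a_1D_0,\dots,a_mD_0$ if $D_0>0$, and no dimensions otherwise. This query has sensitivity $\Delta$.

The output is always empty when $D_0=0$. It is nonempty with probability $1-\prod_j(1-p_{a_j})$ when $D_0=1$, so $\delta$ must be at least this large. The choices $(1,\dots,1)$ and $(\Delta)$ give $\delta\ge\delta^*$.

*Sufficiency.* The chain (4) holds for every $T$, so it is enough to show that $\beta\le\delta^*$. Put $h(a)=-\ln(1-p_a)$, which is positive and increasing. For $i\in K\triangle K'$, let $a_i=|x_i-x_i'|$. These are positive integers with sum at most $\Delta$, and $x_i\le a_i$. By independence,

$$1-\beta=\exp\Big(-\sum_{i\in K\triangle K'}h(x_i)\Big)\ge\exp\Big(-\sum_{i\in K\triangle K'}h(a_i)\Big). \tag{5}$$

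We claim that $h$ is convex on the integers. Let $F(k)=\Pr[G\le k]$. The ratio

$$R(k)=\frac{F(k)}{\Pr[G=k]}=\sum_{j\ge0}e^{\omega(|k|-|k-j|)}$$

is nondecreasing in $k$, because each summand is. Hence $F(k-1)/F(k)=1-1/R(k)$ is nondecreasing, so $\ln F$ is concave. Since $h(a)=-\ln F(\lceil T\rceil-1-a)$, the claim follows.

Let $\lambda=\max\{h(1),\,h(\Delta)/\Delta\}$. The convex function $h(a)-\lambda a$ is nonpositive at $a=1$ and $a=\Delta$, and therefore at every integer between them. Thus $\sum_i h(a_i)\le\lambda\Delta$, and (5) gives

$$1-\beta\ge e^{-\lambda\Delta}=\min\{(1-p_1)^\Delta,\ 1-p_\Delta\}=1-\delta^*. \qquad\square$$
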